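\documentclass[onecolumn,amsmath,amssymb,pre,nofootinbib]{revtex4}

\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\bra}[1]{\left\langle #1 \right|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dg}{\dagger}
\newcommand{\qed}{\hfill$\square$}

\begin{document}
\title{The minimal heat of a quantum operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every classical logical operation can, in principle, be performed at the generalised Landauer bound. Quantum operations in general cannot. Here we determine their minimal mean heat to within a logarithmic term. We consider a single use of an arbitrary channel on a $d$-level system, performed to diamond-norm error $\epsilon$ by an unrestricted unitary interaction with a finite Gibbs bath of our choosing. The minimal heat is at least the value of an explicit convex program, built from a Kraft-type inequality on Kraus operators. An explicit process exceeds that value by at most $kT[\ln(\ln(2d)/\epsilon)+7]$. The correction to Landauer's bound can be nearly $kT\ln d$, even at small fixed error. We then show that the term $\ln(1/\epsilon)$ cannot be removed by any computable formula. For a unital channel with maximally mixed input the minimal heat lies between $0$ and $kT\ln(28/\epsilon)$, whatever the dimension. For each fixed rational $0<\epsilon<e^{-6}$, with the dimension unrestricted, it is undecidable whether such a channel can be performed with no heat at all or needs at least $kT[\ln(1/\epsilon)-6]$.
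\end{abstract}

\maketitle

\section{Introduction}

Landauer's principle \cite{Lan61} is useful because it identifies a cost, and does not merely bound one. In the general form proved by Maroney \cite{Mar09}, a classical logical operation acting on a given input distribution generates mean heat of at least $kT$ times the fall in entropy. Some physical process comes arbitrarily close to this value, whatever the operation.

For quantum operations the second half of that statement fails. Aksak and Turgut \cite{AT11} found restrictions on heat that do not follow from entropy, and asked for a complete set of them. Bedingham and Maroney \cite{BM16} proved that quantum operations typically carry an excess cost, and left open the problem of finding a protocol that reaches it. In this paper we ask what should replace Landauer's bound, and how accurately any replacement can give the true cost.

We set $kT=1$ and use natural logarithms. Let $\Phi$ be a channel on $\mathbb{C}^d$, $d\geq2$, and let $\rho$ be its average input. Choose finitely many Kraus operators $K_j$ for $\Phi$ and attach a real number $w_j$ to each. We call the family $(K_j,w_j)$ \emph{admissible} if
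\begin{equation}\label{kraft}
\sum_j e^{-w_j}K_jK_j^\dg\leq 1 .
\end{equation}
Define
\begin{equation}\label{defL}
L(\Phi,\rho)=\inf\sum_j w_j\,\Tr[K_j\rho K_j^\dg],\qquad
L_\epsilon(\Phi,\rho)=\inf_{\dist(\Psi,\Phi)\leq\epsilon}L(\Psi,\rho).
\end{equation}
The first infimum is over admissible families, the second is over channels, and $\dist(\Psi,\Phi)=\frac12\|\Psi-\Phi\|_\diamond$. Neither refers to a heat bath, and both can be evaluated by convex optimisation. Let $Q_\epsilon(\Phi,\rho)$ be the infimum of the mean heat over all physical implementations of $\Phi$ with error at most $\epsilon$, in the model of Section \ref{s:ops}. We will prove the following.

\begin{quote}
\textbf{Quantum generalised Landauer's principle.} For every $\Phi$, every $\rho$ and every $0<\epsilon<1$,
\begin{equation}\label{main}
L_\epsilon(\Phi,\rho)\;\leq\; Q_\epsilon(\Phi,\rho)\;\leq\; L_\epsilon(\Phi,\rho)+\ln\frac{\ln 2d}{\epsilon}+7 .
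\end{equation}
If $\Phi$ is unital and $\rho=1/d$, then $L_\epsilon=0$ and $0\leq Q_\epsilon\leq\ln(28/\epsilon)$. For each fixed rational $0<\epsilon<e^{-6}$, no algorithm distinguishes the unital channels that can be performed exactly with zero heat from those with $Q_\epsilon(\Phi,1/d)\geq\ln(1/\epsilon)-6$.
\end{quote}

For $n$ qubits the heat can be of order $n$, and (\ref{main}) fixes it to within $\ln(n/\epsilon)+O(1)$. No average over many copies is taken, and no symmetry of $\Phi$ is assumed.

We begin by saying what counts as an implementation. We then construct a process that realises any admissible family, and show that every possible process gives rise to such a family. After putting the resulting principle into several forms we apply it to some models of computing. One of these, a coherent combination of erasure with its reverse, misses Landauer's bound by nearly $\ln d$. Finally we turn to thermodynamic reversibility and prove the undecidability statement, which rests on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. The relation to earlier work is discussed in the Conclusions.

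\section{Quantum Operations}\label{s:ops}

\subsection{Physical representation}

Following \cite{Mar09,BM16}, an \emph{implementation} consists of the following.
\begin{enumerate}
\item A finite-dimensional heat bath with any Hamiltonian $H$, initially in the state $\gamma=e^{-H}/\Tr\,e^{-H}$.
\item Optionally, a finite-dimensional auxiliary system in any state $\kappa$. The bath and auxiliary together form the environment $E$. It starts in the state $\omega=\gamma\otimes\kappa$, uncorrelated with the input.
\item A unitary $U$ on $\mathbb{C}^d\otimes E$. On input $\rho$ it must return the marginal state of the auxiliary to $\kappa$.
\end{enumerate}
The channel performed is $\Psi(\sigma)=\Tr_E[U(\sigma\otimes\omega)U^\dg]$, and the error is $\dist(\Psi,\Phi)$. The process may be designed for $\rho$, but it must be accurate on all inputs, including those entangled with a reference system.

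Write $\gamma'$ and $\omega'$ for the final marginal states on input $\rho$. The mean heat is $Q=\Tr[H(\gamma'-\gamma)]$. The mean work is $Q$ plus the change in the energy of the system. Measuring $H$ before and after the interaction gives a random energy difference, the \emph{measured heat}. Its mean is $Q$, and the measurements do not alter $\Psi$.

With $S$ the von Neumann entropy and $D$ the relative entropy, we have the standard relation (see \cite{RW14})
\begin{equation}\label{chi}
Q=S(\gamma')-S(\gamma)+D(\gamma'\|\gamma)\;\geq\; S(\omega')-S(\omega).
\end{equation}
The inequality uses subadditivity and the return of the auxiliary. All our lower bounds hold for the right-hand side, for an arbitrary state $\omega$.

We will twice need to choose a unitary at random from a finite set, with probabilities $p_i$. This costs no heat. We add to the bath a register with energies $-\ln p_i$, and use it only as a control.

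\subsection{Admissible families}

Write $p_j=\Tr[K_j\rho K_j^\dg]$. Since $p_j\leq\Tr[K_jK_j^\dg]$, the trace of (\ref{kraft}) gives
\begin{equation}\label{sumpt}
\sum_j p_je^{-w_j}\leq d .
\end{equation}

\noindent\textbf{Lemma 1.} \emph{$L(\Phi,\rho)$ is convex in $\Phi$, and $-\ln d\leq S(\rho)-S(\Phi(\rho))\leq L(\Phi,\rho)\leq\ln d$.}

\emph{Proof.} Given admissible families for two channels, multiply their Kraus operators by $\sqrt{1-\theta}$ and $\sqrt\theta$ and take the union. The result is admissible for the mixture, which proves convexity. As $\Phi(1)\leq d$, the choice $w_j=\ln d$ is always admissible.

For the lower bound, diagonalise $\rho=\sum_a r_a\ket a\bra a$ and $\Phi(\rho)=\sum_b r'_b\ket b\bra b$, and put
\begin{equation}\label{PP}
P(a,b,j)=r_a|\bra bK_j\ket a|^2,\qquad P'(a,b,j)=r'_be^{-w_j}|\bra bK_j\ket a|^2 .
\end{equation}
Then $P$ sums to one and, by (\ref{kraft}), $P'$ sums to at most one. Hence
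\[
0\leq\sum P\ln(P/P')=\sum_jp_jw_j-S(\rho)+S(\Phi(\rho)).
\]
\qed

\section{Thermodynamics of Quantum Operations}

We first show that (\ref{kraft}) is sufficient for the numbers $w_j$ to occur as heats, after a shift that is independent of the dimension. We then show that it is necessary.

\begin{quote}
\textbf{Theorem 1.} Let $(K_j,w_j)$ be admissible and let $0<\epsilon<1$. There are numbers $q_j\leq w_j+\ln(28/\epsilon)$ and an implementation, with no auxiliary, that has the following property. The channel which returns the output system together with the measured heat is within distance $\epsilon$ of
\begin{equation}\label{ideal}
\sigma\mapsto\sum_jK_j\sigma K_j^\dg\otimes\ket{q_j}\bra{q_j}.
\end{equation}
The measured heat never exceeds $\max(\ln2,\max_jq_j)$.
\end{quote}

\subsection{Generic quantum operation}

Set
\[
\delta=\epsilon/7,\qquad m_j=1+\lceil\log_2(e^{w_j}/\delta)\rceil,\qquad q_j=m_j\ln2,\qquad m_+=\max(1,\max_jm_j).
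\]
Then $q_j\leq w_j+\ln(28/\epsilon)$, and admissibility gives
\begin{equation}\label{kraft2}
\sum_j2^{1-m_j}K_jK_j^\dg\leq\delta .
\end{equation}
The process is built in five steps.

\begin{enumerate}
\item \emph{The bath.} Let $E=\bigoplus_{s=1}^{s_{\max}}E_s$, where the level $E_s$ has dimension $2^s$ and energy $s\ln2$. In the Gibbs state every level has probability $1/s_{\max}$. Let $\Pi_s$ project onto level $s$, and split each level into two halves, $E_s=E_s^0\oplus E_s^1$.

Let $\mathcal H=\mathbb{C}^d\otimes\bigoplus_{s\leq s_{\max}-m_+}E_s$. Call $s$ a \emph{bulk} level if $s\leq s_{\max}-m_+$ and $s+m_j\geq1$ for all $j$. Take $s_{\max}$ so large that the other levels have total probability below $\delta/2$.

\item \emph{The transitions.} For each $j$ and each $s\leq s_{\max}-m_+$ with $s+m_j\geq1$, let $G_{js}:E_s\to E^0_{s+m_j}$ be a random matrix. All entries are independent centred complex Gaussians, those of $G_{js}$ having variance $2^{1-s-m_j}$. Define
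\[
X=\sum_{j,s}K_j\otimes G_{js}\;:\;\mathcal H\to\mathbb{C}^d\otimes E .
\]
We have $\Ex\,G_{js}^\dg G_{js}=1$ on $E_s$, and $\Ex\,G_{js}G_{js}^\dg=2^{1-m_j}$ on $E^0_{s+m_j}$. Therefore $\Ex X^\dg X$ acts as the identity on every bulk level, and (\ref{kraft2}) gives
\begin{equation}\label{XX}
\Ex XX^\dg\leq\delta .
\end{equation}

\item \emph{The correction.} On average $X$ performs the required operation, but it is not an isometry. We repair it in a way that cannot add energy to the bath. On $\mathcal H$ define
\[
Z=\tfrac12\sum_s\Pi_s(X^\dg X-1)\Pi_s+\sum_{s'<s}\Pi_{s'}(X^\dg X-1)\Pi_s .
\]
Then $Z+Z^\dg=X^\dg X-1$, so the Hermitian part of $1+Z$ is at least $1/2$. Hence $R=(1+Z)^{-1}$ exists and $\|R\|\leq2$. As $Z$ is block triangular and never raises the level, the same is true of $R$ and of
\[
F=R-1=-RZ=-ZR .
\]
From $X^\dg X=R^{-1}+(R^\dg)^{-1}-1$ we obtain
\begin{equation}\label{cayley}
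R^\dg X^\dg XR=R^\dg+R-R^\dg R=1-F^\dg F .
\end{equation}
In particular $\|XR\|\leq1$.

\item \emph{The unitary.} Let $\Gamma$ map each $E_s$ unitarily onto $E^1_{s+1}$. The ranges of $X$ and $\Gamma$ are orthogonal. By (\ref{cayley}),
\[
V=XR+\Gamma F=X+XF+\Gamma F
\]
is an isometry on $\mathcal H$. It raises the level by at most $m_+$. Extend it in any way to a unitary on $\mathbb{C}^d\otimes E$. The levels outside $\mathcal H$ lie within $m_+$ of the top, so they too rise by at most $m_+$. This proves the last sentence of Theorem 1.

\item \emph{The randomness.} The analysis below depends only on $\Ex[V\otimes\overline V]$. This is the mean of a bounded random vector in a finite-dimensional space, so it is a finite convex combination of values of $V\otimes\overline V$. We use this finite mixture, selected by a control register in the bath.
\end{enumerate}

\subsection{Thermodynamic costs}

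\subsubsection{Individual transitions}

Write $X=\sum_ig_iX_i$, with independent standard complex Gaussians $g_i$. Let $Y=\sum_ig_iy_i$ for fixed vectors $y_i$. The variables $\bar g_ig_k-\delta_{ik}$ are orthonormal, so (\ref{XX}) gives
\begin{equation}\label{var}
\Ex\|X^\dg Y-\Ex X^\dg Y\|^2=\sum_{i,k}\|X_i^\dg y_k\|^2\leq\delta\,\Ex\|Y\|^2 .
\end{equation}
This remains true when a reference system is attached.

Fix a bulk level $s$. Let $\psi$ be any vector of reference, system and bath that lies in level $s$ and has norm at most one. Taking $Y=X\psi$ in (\ref{var}) shows that $(X^\dg X-1)\psi$ has mean zero and mean square norm at most $\delta$. Both $Z\psi$ and $Z^\dg\psi$ are obtained from this vector by applying fixed contractions. Using $F=-RZ$ and $F^\dg=-R^\dg Z^\dg$, we find
\begin{equation}\label{small}
\Ex Z\psi=0,\qquad \Ex\|Z\psi\|^2\leq\delta,\qquad \Ex\|XF\psi\|^2\leq\delta,\qquad
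\Ex\|F\psi\|^2\leq4\delta,\qquad\Ex\|F^\dg\psi\|^2\leq4\delta .
\end{equation}

Now let $O=\sum_{s'}O_{s'}\otimes\Pi_{s'}$, where each $O_{s'}$ is a Hermitian contraction on reference and system. Such observables determine the trace distance between joint states of output and measured heat. Put
\[
\phi=\Ex X^\dg OX\psi=\sum_jK_j^\dg O_{s+m_j}K_j\psi .
\]
Then $\langle\psi,\phi\rangle$ is the expectation of $O$ under the ideal map (\ref{ideal}). The vector $\phi$ lies in level $s$ and has norm at most one, so (\ref{small}) applies to it as well.

The observable $O$ does not connect the two halves of a level. Consequently
\begin{equation}\label{expand}
\Ex\langle V\psi,OV\psi\rangle-\langle\psi,\phi\rangle
=2\,\mathrm{Re}\,\Ex\langle OX\psi,XF\psi\rangle+\Ex\langle XF\psi,OXF\psi\rangle+\Ex\langle\Gamma F\psi,O\Gamma F\psi\rangle .
\end{equation}
The last two terms have modulus at most $\delta$ and $4\delta$. For the first, $F=-Z-FZ$ and $\Ex Z\psi=0$ give
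\[
\Ex\langle OX\psi,XF\psi\rangle=\Ex\langle X^\dg OX\psi-\phi,F\psi\rangle-\Ex\langle F^\dg\phi,Z\psi\rangle .
\]
Apply (\ref{var}) with $Y=OX\psi$, together with (\ref{small}) and the Cauchy--Schwarz inequality. Each of the two terms has modulus at most $2\delta$.

The right-hand side of (\ref{expand}) therefore has modulus at most $13\delta$. The error is at most $13\delta/2$ when the bath starts in a bulk level, and at most $7\delta=\epsilon$ overall. This proves Theorem 1. \qed

\subsubsection{Expectation values}

To control the mean heat we first limit the range of the $w_j$. Given an admissible family, write $t_j=e^{-w_j}$ and replace this by
\[
t_j'=\tfrac12\left(\min(t_j,d)+1/d\right)\in[1/2d,\,d].
\]
The new family is admissible, since $\Phi(1)\leq d$. Write $\ln_+=\max(\ln,0)$. By $\ln_+x\leq x/e$ and (\ref{sumpt}), the value $\sum_jp_jw_j$ increases by at most
\[
\ln2+\sum_jp_j\ln_+(t_j/d)\leq\ln2+1/e .
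\]

Apply the construction to the new family. We have $m_+\leq2+\log_2(2d/\delta)$ and $m_j\geq1-\log_2(d\delta)$, so $(m_+-\min_jm_j)\ln2\leq2\ln2d$. The measured heat is at most $m_+\ln2$. Its distribution can be coupled to the ideal one so that the two values differ with probability at most $\epsilon$. Hence $Q\leq\sum_jp_jq_j+2\epsilon\ln2d$. As $\ln56+1/e<4.4$,
\begin{equation}\label{upper}
Q_\epsilon(\Phi,\rho)\leq L(\Phi,\rho)+\ln(1/\epsilon)+2\epsilon\ln2d+4.4 .
\end{equation}

\subsection{Optimum physical process}

Now take any implementation, and let $\Psi$ be the channel it performs. Diagonalise $\omega=\sum_n\omega_n\ket n\bra n$. Let $\tau=\sum_m\tau_m\ket m\bra m$ be any invertible state of $E$, written in its own eigenbasis. For $\omega_n>0$ put
\begin{equation}\label{Kmn}
K_{mn}=\sqrt{\omega_n}\bra mU\ket n,\qquad w_{mn}=\ln(\omega_n/\tau_m).
\end{equation}
These are Kraus operators for $\Psi$. The family is admissible because
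\[
\sum_{m,n}e^{-w_{mn}}K_{mn}K_{mn}^\dg\leq\sum_m\tau_m\bra mUU^\dg\ket m=1 .
\]
Its value on $\rho$ is $-S(\omega)-\Tr[\omega'\ln\tau]$. Letting $\tau$ tend to $\omega'$ along $(1-\theta)\omega'+\theta/\dim E$, and using (\ref{chi}), gives
\begin{equation}\label{lower}
Q\geq S(\omega')-S(\omega)\geq L(\Psi,\rho).
\end{equation}
If there is no auxiliary and we take $\tau=\gamma$, then $w_{mn}$ is the measured heat. So the measured heat of every such process forms an admissible family, and Theorem 1 is a converse to this fact.

\section{Quantum generalised Landauer's principle}

\subsection{Heat generation}

\begin{quote}
\textbf{Theorem 2.} The inequalities (\ref{main}) hold for every channel $\Phi$ on $\mathbb{C}^d$, every state $\rho$ and every $0<\epsilon<1$.
\end{quote}

\emph{Proof.} The lower bound is (\ref{lower}). For the upper bound, take $\Psi$ with $\dist(\Psi,\Phi)\leq\epsilon$. Put $\theta=1/(4\ln2d)$ and $\Psi_\theta=(1-\theta)\Psi+\theta\Phi$. Then $\dist(\Psi_\theta,\Phi)\leq(1-\theta)\epsilon$, and Lemma 1 gives $L(\Psi_\theta,\rho)\leq L(\Psi,\rho)+2\theta\ln d$.

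Implement $\Psi_\theta$ with error $\theta\epsilon$. By (\ref{upper}),
\[
Q_\epsilon(\Phi,\rho)\leq L(\Psi,\rho)+\tfrac12+\ln\frac{4\ln2d}{\epsilon}+\tfrac12+4.4 .
\]
Since $5.4+\ln4<7$, taking the infimum over $\Psi$ completes the proof. \qed

\subsection{Entropic form}

The search over Kraus representations in (\ref{defL}) can be eliminated. Let $V_\Phi:\mathbb{C}^d\to\mathbb{C}^d\otimes\mathbb{C}^r$ be a minimal Stinespring isometry. For states $\rho$ and $\sigma$ of the system, define two operators on $\mathbb{C}^r$:
\[
\hat\rho=\Tr_{\rm sys}[V_\Phi\rho V_\Phi^\dg],\qquad \check\sigma=\Tr_{\rm sys}[(\sigma\otimes1)V_\Phi V_\Phi^\dg].
\]
We use the measured relative entropy in the variational form of \cite{BFT17},
\[
D_M(\hat\rho\|B)=\sup_{\Omega>0}\left(\Tr[\hat\rho\ln\Omega]+1-\Tr[B\Omega]\right).
\]

\noindent\textbf{Lemma 2.} \emph{We have}
\begin{equation}\label{dual}
L(\Phi,\rho)=\inf\left\{-\Tr[\hat\rho\ln\Omega]\;:\;\Omega>0,\ \Tr_{\mathbb{C}^r}[(1\otimes\Omega)V_\Phi V_\Phi^\dg]\leq1\right\}
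=-\min_\sigma D_M(\hat\rho\|\check\sigma).
\end{equation}
\emph{If $\rho$ is invertible, the infimum defining $L$ is attained.}

\emph{Proof.} Every Kraus representation has the form $K_j=(1\otimes\bra ju)V_\Phi$ for an isometry $u$. Put $\Omega=u^\dg\,\mathrm{diag}(e^{-w_j})\,u$. The constraint in (\ref{dual}) is then (\ref{kraft}), and operator concavity of the logarithm gives $-\Tr[\hat\rho\ln\Omega]\leq\sum_jp_jw_j$. Conversely, diagonalising a feasible $\Omega$ gives an admissible family with the same value. This proves the first equality.

The program is convex and strictly feasible. Write its Lagrange multiplier as $c\sigma$, with $\sigma$ a state. Duality gives $-L=\min_{c,\sigma}[D_M(\hat\rho\|\check\sigma)+c-1-\ln c]$, and the best choice is $c=1$.

Minimality of $V_\Phi$ makes the feasible set bounded, and makes $\hat\rho$ invertible whenever $\rho$ is. The objective then diverges as $\Omega$ becomes singular, so the infimum is attained. \qed

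\subsection{Computable form}

The quantity $L_\epsilon$ can be computed to any accuracy. Replace $t_j=e^{-w_j}$ by $(1-\theta)\min(t_j,d/\theta)+\theta/d$, and round down to a multiple of $\theta^2/d$. The estimate used for (\ref{upper}) shows that this preserves admissibility and raises the value by $O(\theta)$.

Now collect the Kraus operators with the same $t$ into a completely positive map $\Psi_t$. To within $O(\theta)$, $L_\epsilon$ is the minimum of $-\sum_t\Tr[\Psi_t(\rho)]\ln t$ subject to three constraints: $\sum_t\Psi_t$ is a channel, it is within $\epsilon$ of $\Phi$, and $\sum_tt\,\Psi_t(1)\leq1$. The diamond norm has a semidefinite representation \cite{Wat09a}, so this is a semidefinite program of size polynomial in $d$ and $1/\theta$.

\section{Models of computing}

\subsection{Classical and covariant computing}

Suppose that $\rho$ and $\Phi(\rho)$ are invertible. Then $L$ equals Landauer's value $S(\rho)-S(\Phi(\rho))$ if and only if $\Phi$ has Kraus operators satisfying
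\begin{equation}\label{cov}
K_j\rho=e^{-w_j}\Phi(\rho)K_j
\end{equation}
for some real $w_j$. To see this, note that the infimum is attained, and that equality in Lemma 1 requires $P=P'$ in (\ref{PP}). That condition is (\ref{cov}). Conversely, multiplying (\ref{cov}) on the right by $K_j^\dg$ and summing shows that (\ref{kraft}) holds with equality.

Condition (\ref{cov}) is that of \cite{BM16}, and maps of this type were studied in \cite{MHP15}. For them, (\ref{upper}) shows that a single use comes within $\ln(1/\epsilon+\ln d)+O(1)$ of Landauer's value: apply it with error $(1/\epsilon+\ln 2d)^{-1}$.

A classical operation has $K_{\beta\alpha}=\sqrt{P(\beta|\alpha)}\ket\beta\bra\alpha$. It satisfies (\ref{cov}) with $w_{\beta\alpha}=\ln[P(\beta)/P(\alpha)]$, which are the heats of the optimal individual transitions in \cite{Mar09}.

\subsection{Unital computing}

If $\Phi(1)=1$, then $w_j=0$ is admissible. Theorem 1 gives a process whose measured heat never exceeds $\ln(28/\epsilon)$, on any input and in any dimension.

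For $\rho=1/d$, Lemma 1 gives $L(\Psi,\rho)\geq0$ for every channel $\Psi$. Hence
\begin{equation}\label{unital}
L_\epsilon(\Phi,1/d)=0,\qquad 0\leq Q_\epsilon(\Phi,1/d)\leq\ln(28/\epsilon).
\end{equation}

\subsection{Coherent reset and unset}

Resetting $N$ equiprobable states to zero generates heat $\ln N$. The reverse operation, Unset From Zero, extracts the same amount \cite{Mar09}. A classical machine that does one or the other with equal probability needs no heat on average. Let us perform the two coherently. Take $d=N+1$ and
\[
K_i=\ket0\bra i+N^{-1/2}\ket i\bra0\quad(i=1,\dots,N),\qquad
\rho=\frac12\ket0\bra0+\frac1{2N}\sum_{i=1}^N\ket i\bra i .
\]
Then $\Phi(\rho)=\rho$, so Landauer's bound is zero. We claim that
\begin{equation}\label{example}
Q_\epsilon(\Phi,\rho)\geq L_\epsilon(\Phi,\rho)\geq(1-8\epsilon)\ln N-\ln4 .
\end{equation}

Purify $\rho$ by $\psi=2^{-1/2}\ket{0,0}+(2N)^{-1/2}\sum_i\ket{i,i}$, with the system written first. The ideal output is supported on the span of the vectors $\ket{0,i}+\ket{i,0}$. Let $\Pi$ project onto that span, and let $P_0=\sum_{i\geq1}\ket{0,i}\bra{0,i}$. A calculation in each plane spanned by $\ket{0,i}$ and $\ket{i,0}$ gives $P_0+(1-\Pi)\geq1-1/\sqrt2>1/4$.

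Let $(K'_j,w_j)$ be admissible for a channel within $\epsilon$ of $\Phi$. Put $a_j=\|P_0K'_j\psi\|^2$ and $b_j=\|(1-\Pi)K'_j\psi\|^2$. Then $p_j\leq4a_j+4b_j$ and $\sum_jb_j\leq\epsilon$. The $\ket0$ diagonal entry of (\ref{kraft}) gives $\sum_ja_je^{-w_j}\leq1/2N$.

Split $p_j=p'_j+p''_j$ with $p'_j=\min(p_j,4a_j)$, so that $\mu=\sum_jp''_j\leq4\epsilon$. We have $\sum_jp'_je^{-w_j}\leq2/N$ and, by (\ref{sumpt}), $\sum_jp''_je^{-w_j}\leq2N$. Jensen's inequality, applied to each part, yields
\[
\sum_jp_jw_j\geq(1-\mu)\ln\frac{(1-\mu)N}{2}+\mu\ln\frac{\mu}{2N}\geq(1-2\mu)\ln N-\ln4 .
\]
This proves (\ref{example}). To preserve the coherence, the bath must not record which of the two operations took place, and so both branches pay the price of the reset.

\section{Thermodynamic reversibility}

It is natural to hope that a better formula would close the interval in (\ref{main}). We now show that even the simpler interval (\ref{unital}) cannot be narrowed by more than a constant. Channels will be presented by Choi matrices with rational real and imaginary parts, and the dimension is part of the input.

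\begin{quote}
\textbf{Theorem 3.} Fix a rational $0<\epsilon<e^{-6}$. No algorithm halts with the correct answer on every unital channel $\Phi$ that satisfies one of the following.

(a) $\Phi$ has an exact implementation, with no auxiliary, that generates zero heat on every input.

(b) $Q_\epsilon(\Phi,1/d)\geq\ln(1/\epsilon)-6$.
\end{quote}

For a maximally mixed input, case (a) is a thermodynamically reversible process. The theorem implies that case (b) does occur, so the dependence on $\epsilon$ in Theorem 1 is optimal up to an additive constant. It also implies that no algorithm estimates $Q_\epsilon$ on all unital channels to within $\frac12\ln(1/\epsilon)-4$. By (\ref{unital}), a constant guess is already within $\frac12\ln(1/\epsilon)+2$.

The idea of the proof is that a process which generates little heat provides a good strategy for a two-player game.

\subsection{Games}

A \emph{linear projection game} is specified by a finite list of triples $(c,x,\pi)$, where $\pi:\mathbb F_2^{n_1}\to\mathbb F_2^{n_2}$ is linear, and by sets $\mathcal V_c\subseteq\mathbb F_2^{n_1}$ of valid answers. A triple is drawn uniformly from the list. The first player receives $c$ and answers $a$. The second receives $x$ and answers $b$. They win if $a\in\mathcal V_c$ and $\pi a=b$. The two sets of questions are disjoint. Write $\val$ for the supremum of the winning probability over finite-dimensional entangled strategies.

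An \emph{exact solution} consists of projective measurements $\{A^c_a\}$ and $\{B^x_b\}$, all on one finite-dimensional space, such that $A_a^c=0$ for $a\notin\mathcal V_c$ and $\sum_{a:\pi a=b}A_a^c=B_b^x$ for every triple.

\medskip
\noindent\textbf{Lemma 3.} \emph{From a Turing machine $\mathcal M$ and a rational $\epsilon>0$ one can compute a linear projection game with the following properties. If $\mathcal M$ halts, the game has an exact solution. Otherwise $\val\leq\epsilon$.}
\medskip

This is a standard consequence of \cite{JNVWY,DSV}. The derivation is given in the Appendix.

\subsection{Operations associated with a game}

Let $\Lambda$ be the list of all $(c,x,\pi,g,g',h)$, where $(c,x,\pi)$ runs through the game's list, $g\in\mathbb F_2^{n_1}$ and $g',h\in\mathbb F_2^{n_2}$. In this section $\Ex$ denotes the uniform average over $\Lambda$. The system is $\mathbb{C}^\Lambda\otimes\mathbb{C}^2$, so $d=2|\Lambda|$.

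Given complex numbers $f_c(g)$ and $f_x(g')$, form the block diagonal matrix
\begin{equation}\label{Kf}
K(f)=\bigoplus_\Lambda\frac{1+i}{2}
\begin{pmatrix}f_c(g)&f_c(g+\pi^{\mathsf T}h)\\ f_x(g')&-f_x(g'+h)\end{pmatrix}.
\end{equation}
The same formula makes sense for operator-valued $f$. Define Fourier coefficients by $f_c(g)=\sum_a(-1)^{g\cdot a}\hat f_c(a)$, and likewise for $f_x$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm,
\begin{equation}\label{parseval}
d^{-1}\|K(f)\|_2^2=\tfrac12\Ex\sum_a|\hat f_c(a)|^2+\tfrac12\Ex\sum_b|\hat f_x(b)|^2 .
\end{equation}

Let $\mathcal K_0$ be the space of all the matrices $K(f)$. Let $\mathcal K_1\subseteq\mathcal K_0$ be the subspace on which $\hat f_c(a)=0$ whenever $a\notin\mathcal V_c$. By (\ref{parseval}), orthogonal projection from $\mathcal K_0$ to $\mathcal K_1$ simply deletes the invalid coefficients.

For a channel $\Psi$ with Kraus operators $K_j$, define the \emph{leakage}
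\[
\ell(\Psi)=d^{-1}\sum_j\min_{K\in\mathcal K_1}\|K_j-K\|_2^2 .
\]
This is the expectation of a fixed rational projector in the normalised Choi state of $\Psi$. It is therefore affine in $\Psi$, lies in $[0,1]$, and satisfies $|\ell(\Psi)-\ell(\Phi)|\leq\dist(\Psi,\Phi)$.

Suppose the game has an exact solution. Put $u_c(g)=\sum_a(-1)^{g\cdot a}A^c_a$ and $u_x(g')=\sum_b(-1)^{g'\cdot b}B^x_b$. These are unitary representations, and $u_c(\pi^{\mathsf T}h)=u_x(h)$. Each block of $K(u)$ is then the product of three unitaries,
\[
\begin{pmatrix}u_c(g)&0\\0&u_x(g')\end{pmatrix}\cdot\frac{1+i}{2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\cdot\begin{pmatrix}1&0\\0&u_x(h)\end{pmatrix}.
\]
Take $U=K(u)$ and a bath with $H=0$. This implements a unital channel $\Phi_*$ with zero heat and with $\ell(\Phi_*)=0$.

\subsection{Flat environments}

For the converse, let $U$ be any unitary on $\mathbb{C}^d\otimes E$. On a maximally mixed input, the environment undergoes the channel
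\[
\mathcal T(\omega)=d^{-1}\Tr_{\rm sys}[U(1\otimes\omega)U^\dg].
\]
Let $U_0$ and $U_1$ be obtained from $U$ by orthogonally projecting its system factor onto $\mathcal K_0$ and $\mathcal K_1$. For a projector $P$ on $E$, write $\|A\|_P^2=d^{-1}\|A(1\otimes P)\|_2^2$.

\medskip
\noindent\textbf{Lemma 4.} \emph{For every projector $P$ on $E$,}
\[
\|\mathcal T(P)\|_2^2\leq8\,\val\,\Tr P+54\,\|U-U_1\|_P^2 .
\]

\emph{Proof.} Put $\alpha=\|U-U_0\|_P$ and $\beta=\|U_0-U_1\|_P$, so that $\alpha^2+\beta^2=\|U-U_1\|_P^2$. Write $U_0=K(v)$.

Different variables occupy disjoint positions in (\ref{Kf}), with coefficients of modulus $1/\sqrt2$. Each $v_c(g)$ or $v_x(g')$ is therefore an average of entries of $U$ divided by these coefficients, and has norm at most $\sqrt2$. It follows that $\|U_0\|\leq2$. Define, for each element of $\Lambda$,
\[
C=Pv_c(g)^\dg v_c(g+\pi^{\mathsf T}h)P,\qquad C'=Pv_x(g')^\dg v_x(g'+h)P .
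\]

\begin{enumerate}
\item \emph{$C$ and $C'$ are close.} We have $1-U_0^\dg U_0=(U-U_0)^\dg U+U_0^\dg(U-U_0)$. Compressed on both sides by $1\otimes P$, this has squared Hilbert--Schmidt norm at most $9d\alpha^2$. In each block, the off-diagonal entries of the compression are $-(C-C')/2$ and its adjoint. Hence
\begin{equation}\label{close}
\Ex\|C-C'\|_2^2\leq36\alpha^2 .
\end{equation}

\item \emph{Their overlap is bounded by the value of the game.} Put $M_a^c=P\hat v_c(a)^\dg\hat v_c(a)P$ and $N_b^x=P\hat v_x(b)^\dg\hat v_x(b)P$. By Parseval's identity, $\sum_aM^c_a\leq2P$ and $\sum_bN^x_b\leq2P$.

The average of $C$ over $g$ is $\sum_a(-1)^{h\cdot\pi a}M_a^c$. The average of $C'$ over $g'$ is $\sum_b(-1)^{h\cdot b}N_b^x$. As $g$ and $g'$ are independent, a further average over $h$ gives
\[
\Ex\,\Tr[C^\dg C']=\Ex\sum_a\Tr[M^c_aN^x_{\pi a}].
\]
Let the players share a maximally entangled state on two copies of the range of $P$. Let them use $M_a^c/2$ and the transposes of $N_b^x/2$, completed arbitrarily to measurements. This strategy shows that the valid $a$ contribute at most $4\,\val\,\Tr P$ to the sum.

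The invalid $a$ contribute at most $2\,\Ex\sum_{a\notin\mathcal V_c}\Tr M^c_a$, which equals $4\beta^2$ by (\ref{parseval}). Thus
\begin{equation}\label{overlap}
\Ex\,\Tr[C^\dg C']\leq4\,\val\,\Tr P+4\beta^2 .
\end{equation}

\item \emph{They control the final state.} Define $\mathcal T_0$ like $\mathcal T$, with $U_0$ in place of $U$. Then
\[
\mathcal T_0(P)=\tfrac12\Ex\,v_c(g)Pv_c(g)^\dg+\tfrac12\Ex\,v_x(g')Pv_x(g')^\dg .
\]
In the first term we may replace $g$ by $g+\pi^{\mathsf T}h$. Move every average except that over $h$ outside the squared norm, by convexity. What remains is an average over independent $h,h'$ of $\|Pv_c(g+\pi^{\mathsf T}h)^\dg v_c(g+\pi^{\mathsf T}h')P\|_2^2$. Its overall mean is $\Ex\|C\|_2^2$. The second term is treated in the same way. Using (\ref{close}) and (\ref{overlap}),
\[
\|\mathcal T_0(P)\|_2^2\leq\tfrac12\Ex\left(\|C\|_2^2+\|C'\|_2^2\right)
=\Ex\,\Tr[C^\dg C']+\tfrac12\Ex\|C-C'\|_2^2\leq4\,\val\,\Tr P+4\beta^2+18\alpha^2 .
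\]
\end{enumerate}

Finally, $UPU^\dg-U_0PU_0^\dg=(U-U_0)PU^\dg+U_0P(U-U_0)^\dg$, and $\|d^{-1}\Tr_{\rm sys}A\|_2^2\leq d^{-1}\|A\|_2^2$ for any $A$. These give $\|\mathcal T(P)-\mathcal T_0(P)\|_2\leq3\alpha$. Therefore
\[
\|\mathcal T(P)\|_2^2\leq2\|\mathcal T_0(P)\|_2^2+18\alpha^2\leq8\,\val\,\Tr P+8\beta^2+54\alpha^2 .
\]
\qed

\subsection{General environments}

A Gibbs state need not be flat. We write it as $\omega=\int_0^\infty P_\lambda\,d\lambda$, where $P_\lambda$ is the spectral projector of $\omega$ for eigenvalues above $\lambda$. The next lemma passes from these layers back to the entropy, with a loss that does not depend on the spectrum.

\medskip
\noindent\textbf{Lemma 5.} \emph{Let $\mathcal T$ be any channel on $E$, and let $\chi=S(\mathcal T(\omega))-S(\omega)$. Then}
\[
\int_0^\infty\|\mathcal T(P_\lambda)\|_2^2\,d\lambda\geq2e^{-\chi-1}.
\]

\emph{Proof.} Diagonalise $\omega'=\mathcal T(\omega)=\sum_y\omega'_y\ket y\bra y$, and put $G_y(\lambda)=\bra y\mathcal T(P_\lambda)\ket y\geq0$. Then $\int G_y\,d\lambda=\omega'_y$, so indices with $\omega'_y=0$ can be dropped. Also $\sum_yG_y(\lambda)=\Tr P_\lambda$, which gives
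\[
\sum_y\int G_y\ln\lambda\,d\lambda=\sum_n\int_0^{\omega_n}\ln\lambda\,d\lambda=-S(\omega)-1 .
\]
Put $z=e^{\chi+1}$. Using the Cauchy--Schwarz inequality and $\int_0^t\ln^2(t/\lambda)\,d\lambda=2t$, we find
\[
2=\sum_y\int G_y\ln\frac{z\omega'_y}{\lambda}\,d\lambda
\leq\sum_y\int G_y\ln_+\frac{z\omega'_y}{\lambda}\,d\lambda
\leq\Big(\sum_y\int G_y^2\,d\lambda\Big)^{1/2}(2z)^{1/2}.
\]
Since $\sum_yG_y(\lambda)^2\leq\|\mathcal T(P_\lambda)\|_2^2$, the result follows. \qed

\medskip
Consider any implementation of a channel $\Psi$, acting on the input $1/d$. The Kraus operators (\ref{Kmn}) show that
\[
\int_0^\infty\|U-U_1\|_{P_\lambda}^2\,d\lambda=d^{-1}\|(U-U_1)(1\otimes\omega^{1/2})\|_2^2=\ell(\Psi).
\]
Also $\int\Tr P_\lambda\,d\lambda=1$. Integrating Lemma 4, and using Lemma 5 and (\ref{chi}), we arrive at
\begin{equation}\label{key}
Q\;\geq\; S(\omega')-S(\omega)\;\geq\;-1-\ln\left(4\,\val+27\,\ell(\Psi)\right).
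\end{equation}

\subsection{Undecidability}

We can now prove Theorem 3. Given $\mathcal M$, compute the game of Lemma 3. Next compute a finite set of rational unital channels on $\mathbb{C}^d$ that is $\epsilon/d^4$-dense among all unital channels, in the operator norm of normalised Choi states. A fine enough rational grid will do, because the completely depolarising channel $\mathcal D$ is an interior point of the convex set of unital channels. Let $\mathcal F$ be the members of this set with $\ell\leq\epsilon$.

\emph{If $\mathcal M$ does not halt, every member of $\mathcal F$ satisfies (b).} Any channel within $\epsilon$ of a member has leakage at most $2\epsilon$. So (\ref{key}) gives
\[
Q_\epsilon\geq-1-\ln(58\epsilon)>\ln(1/\epsilon)-6 .
\]

\emph{If $\mathcal M$ halts, some member of $\mathcal F$ satisfies (a).} Put $\Phi_1=(1-\epsilon)\Phi_*+\epsilon\mathcal D$. Choose $\Phi$ from the dense set within $\epsilon/d^4$ of $\Phi_1$. The normalised Choi state of $\mathcal D$ is $1/d^2$, so $\Theta=\mathcal D+d^2(\Phi-\Phi_1)/\epsilon$ is a unital channel, and
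\[
\Phi=(1-\epsilon)\Phi_*+\epsilon\left[d^{-2}\Theta+(1-d^{-2})\mathcal D\right].
\]
Watrous \cite{Wat09b} proved that $p\Theta+(1-p)\mathcal D$ is a mixture of unitary channels whenever $\Theta$ is a unital channel and $0\leq p\leq1/(d^2-1)$. Thus $\Phi$ is a finite mixture of channels with zero-heat implementations, and it satisfies (a). Since $\ell(\Phi_*)=0$, we have $\ell(\Phi)\leq\epsilon$, so $\Phi\in\mathcal F$.

Suppose an algorithm distinguished (a) from (b). Run it on all members of $\mathcal F$, and accept if it answers (b) on every one. This procedure accepts exactly the machines that do not halt. That set is not recursively enumerable, so there is no such algorithm. \qed

\section{Conclusions}

For a single use of a finite-dimensional quantum operation, with unrestricted unitaries and baths, the role of Landauer's entropy difference is taken by the quantity $L$. The minimal mean heat at error $\epsilon$ lies between $L_\epsilon$ and $L_\epsilon+\ln(\ln(2d)/\epsilon)+7$. There are two distinct reasons why a quantum operation may cost more than Landauer's value. One is the failure of (\ref{cov}). This can cost nearly $\ln d$, and it is captured by a convex program. The other is present even for unital operations. It is bounded by a logarithm of the accuracy, and it is uncomputable.

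Several parts of the argument have predecessors. For classical processes, Turgut \cite{Tur09} obtained necessary and sufficient conditions of the form (\ref{kraft}), and see also \cite{AMOP16}. In the quantum case the necessity of such a condition is a form of the fluctuation relations of \cite{GPM15,MHP15,AMOP16}. The new content of Theorems 1 and 2 is that it is also sufficient, up to a small shift, for all coherent operations.

Aksak and Turgut \cite{AT11} characterised the mean heat for \emph{exact} implementations of extremal channels. Their result already gives large excess costs at zero error, whereas (\ref{example}) holds at fixed error. Lower bounds on the single-shot work of extremal covariant channels are given in \cite{Ale26}. The bounds of \cite{BM16} show that an excess exists, but come without a matching protocol.

A different line of work charges a fixed quantity of work to each use. For degenerate energy levels, it leads to the cost $\ln\|\Phi(1)\|$, with the input restricted to the support of $\rho$ \cite{FDOR15,FR18}. This corresponds to taking all the $w_j$ equal. Implementations that are accurate on every input were constructed for many parallel copies in \cite{FBB21}. Variable work was allowed in \cite{Fai26}, for many copies of a time-covariant channel, and up to a dephasing in the work. Those papers also impose energy conservation, which we do not.

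Douglas \cite{Dou26} expresses the resources for repeated use of a channel through the least worst-case value of $S(\omega')-S(\omega)$ over exact implementations, and does not settle whether it is computable. That quantity vanishes in case (a) of Theorem 3. It obeys (\ref{key}) on the channels used for case (b), so our proof shows that it is uncomputable.

As for methods, baths with exponentially growing degeneracy are standard \cite{HO13}, and Gaussian matrices with operator coefficients were studied in \cite{HT99}. Equation (\ref{cayley}) is a triangular version of the Cayley transform. Haagerup and Musat \cite{HM15} connected channels having a maximally mixed environment with Connes' embedding problem. Douglas and Mghirbi \cite{DM26} encode group relations in channels, and use leakage and entropy production to extract approximate representations. The decomposition into flat layers goes back to Connes, and is used for games in \cite{Vid22}. What Lemmas 4 and 5 add is a bound with no dependence on dimension or spectrum, which stays sharp when the heat is large.

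Some limits of the results should be kept in view. We have not bounded the size of the bath or the complexity of the unitary. We do not know whether the term $\ln\ln2d$ in (\ref{main}) is needed; it is absent from Theorem 1 and from the unital case. Theorem 3 concerns unbounded dimension, and particular operations, classical ones among them, can of course have their cost determined exactly.

\appendix
\section{Proof of Lemma 3}

We use two published theorems.

\begin{enumerate}
\item Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY} compute from $\mathcal M$ a two-player game $\mathcal G$. Its question pairs $(x_1,x_2)$ are drawn uniformly from a finite list, and its answers may be taken to be bit strings of a common length. If $\mathcal M$ does not halt, the entangled value is at most $1/2$. If $\mathcal M$ halts, there is a perfect strategy that is projective, consistent and commuting. Restricted to the support of the reduced state, such a strategy gives projective measurements $\{B^{(1,x_1)}_{a_1}\}$ and $\{B^{(2,x_2)}_{a_2}\}$ on one finite-dimensional space. For each pair of questions in the list they commute, and $B^{(1,x_1)}_{a_1}B^{(2,x_2)}_{a_2}=0$ whenever $(a_1,a_2)$ is rejected.

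\item Dinur, Steurer and Vidick \cite[Theorem 1]{DSV} prove that there are universal constants $c_1,c_2>0$ with the following property. If a projection game has entangled value $1-\eta$, its $k$-fold parallel repetition has entangled value at most $(1-c_1\eta^{c_2})^{k/2}$. In a projection game, each answer of one designated player is compatible with at most one answer of the other.
\end{enumerate}

Define a linear projection game $\mathcal G'$ as follows. The first player receives $c=(x_1,x_2)$, and $\mathcal V_c$ is the set of pairs $(a_1,a_2)$ accepted by $\mathcal G$. The second receives $(i,x_i)$ for a uniform $i\in\{1,2\}$, and $\pi(a_1,a_2)=a_i$. If $\mathcal M$ halts, the products $A^c_{a_1a_2}=B^{(1,x_1)}_{a_1}B^{(2,x_2)}_{a_2}$ give an exact solution.

Suppose instead that $\mathcal M$ does not halt. Consider a strategy that loses $\mathcal G'$ with probability $\eta$. We may take it to be projective, with a pure state $\psi$. For each $i$, the conditional probability of losing is at most $2\eta$. Let $A^{(x_1,x_2)}_a$ be the first player's projector for $a_1=a$, and let $B$ now denote the second player's projectors. Then
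\[
\Ex\sum_a\big\|\big(A^{(x_1,x_2)}_a-B^{(1,x_1)}_a\big)\psi\big\|^2\leq4\eta .
\]
If $x_2'$ is an independent sample of $x_2$ given $x_1$, the triangle inequality gives
\[
\Ex\sum_a\big\|\big(A^{(x_1,x_2')}_a-A^{(x_1,x_2)}_a\big)\psi\big\|^2\leq16\eta .
\]

Now play $\mathcal G$. The first player samples $x_2'$ and measures $A^{(x_1,x_2')}$. The second measures $B^{(2,x_2)}$. Let $Y_a$ be the second player's projector onto the answers that are rejected together with $a$. We have $\Ex\sum_a\|Y_aA_a^{(x_1,x_2)}\psi\|^2\leq2\eta$, so the probability of losing $\mathcal G$ is
\[
\Ex\sum_a\big\|Y_aA_a^{(x_1,x_2')}\psi\big\|^2\leq\big(\sqrt{2\eta}+4\sqrt\eta\big)^2\leq30\eta .
\]
This is at least $1/2$, so $\mathcal G'$ has value at most $59/60$.

A parallel repetition of a linear projection game is again a linear projection game, and tensor products of exact solutions are exact solutions. By the second theorem, $O(\ln(1/\epsilon))$ repetitions reduce the value to $\epsilon$. \qed

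\end{document}
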